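# The Error Floor of Metric Learning from Limited Binary Preference Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ideal point model, users share an unknown Mahalanobis distance, and each prefers items near a private ideal point. Wang, So and Vinayak showed that when items cluster on low-dimensional subspaces, a few unquantized comparisons per user determine the metric. For $m$ binary comparisons per user, their error bound levels off at order $m^{-1/4}$ as the crowd grows. We determine how far this can be improved under logistic noise. For almost every finite item set on the subspaces, no value of $m$ identifies the metric, even with adaptive queries and unlimited users. However, the error that remains is only $\exp(-\Theta(m^\kappa\log m))$ in probability, where $\kappa\ge2$ is an explicit count of items per dimension. Thus $(\log\frac1\varepsilon)^{1/\kappa+o(1)}$ comparisons per user are necessary and sufficient for error $\varepsilon$, and $\varepsilon^{-2-o(1)}$ users suffice at that budget. We also find the exact exponent for divide-and-conquer learners, which can be much smaller.

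## 1 Introduction

Preference data carry information about how people perceive similarity. The ideal point model (Coombs, 1950) makes this precise: a user with ideal point $u\in\mathbb R^d$ favors $x$ over $x'$ when
$$\|x-u\|_M<\|x'-u\|_M,$$
where the positive-definite matrix $M$ is common to all users. Users are often plentiful, while the number $m$ of questions that each will answer is small.

Wang, So and Vinayak (2024), henceforth WSV, asked whether $M$ can be learned in this regime. They proved that $m\le d$ comparisons of generic items reveal nothing. They also proved that when the items form suitable clusters on $r$-dimensional subspaces, $r+1$ unquantized comparisons per user suffice. For binary responses from $K$ users per subspace, they bound the error of each subspace metric by $O\big((\frac{r^2+Kr}{mK})^{1/4}\big)$. This does not vanish as $K\to\infty$, and it certifies error $\varepsilon$ only when $m\gtrsim\varepsilon^{-4}$. We therefore ask:

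> *With an unlimited crowd, how accurately do $m$ binary comparisons per user determine the metric?*

We call the best achievable accuracy the *error floor*. It turns out to be governed by arithmetic. An ideal point can be eliminated from unquantized responses using any real linear relation among item differences. Logistic responses give access only to *integer* combinations of these differences. Generic items on a subspace satisfy no integer relation, so the floor is positive. But they satisfy many approximate relations, and together these make the floor smaller than any exponential in $m$.

**Contributions**

1. We give an impossibility result for every budget $m$. It covers subspace-clusterable items, bounded ideal points, and adaptive randomized learners (Section 3).
2. We give a recovery guarantee for a non-adaptive estimator (Section 4).
3. We show that the two bounds match for random items on any arrangement of subspaces that determines the metric (Section 5). For instance, suppose that $N$ items are split equally among $r$-dimensional subspaces in general position, with $N_0$ on each. Then:
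   - the floor is $\exp(-\Theta(m^{(N-1)/d}\log m))$;
   - if each user is confined to one subspace, as in WSV's algorithm, the floor is $\exp(-\Theta(m^{(N_0-1)/r}\log m))$.

### 1.1 Related work

Simultaneous metric and preference learning originates with Xu and Davenport (2020). Canal et al. (2022) gave the linear parametrization used here and the recovery guarantee that WSV adapt to subspaces.

Ideal points are incidental parameters in the sense of Neyman and Scott (1948), and our model is a logit panel with multidimensional fixed effects. Rasch (1960) removed scalar effects by conditioning. Dano, Honoré and Weidner (2025) show that relations with coefficients in $\{-1,0,1\}$ remove general effects. In the other direction, Johnson (2004) and Chamberlain (2010) derive non-identification from linear independence of outcome probabilities. The qualitative part of our Theorem 1 follows their principle. We also clear denominators to reach a moment problem, as do Dobronyi, Gu and Kim (2021). Our contribution is the size of the resulting ambiguity.

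The fastest rates that we know of in related models are exponential. They concern identified sets for average effects (Chernozhukov et al., 2013; Davezies, D'Haultfœuille and Laage, 2021) and the bias of their estimators (Beyhum et al., 2026, building on Dhaene and Weidner, 2023). For heterogeneous Bradley–Terry users, Aiyer and Shao (2026) prove by moment matching that $\Theta(\log\frac1\varepsilon)$ repeated comparisons are optimal for ranking by average utility. Our results show that a shared metric needs only a fractional power of $\log\frac1\varepsilon$.

Several of our tools come from transcendence theory. The principle that an entire function with well-distributed zeros must be small appears in Bombieri and Lang (1970). Our exponent $\kappa$ has the form of the generalized Dirichlet exponent of Waldschmidt (1979). Coman and Poletsky (2010) obtain growth of order $\exp(\Theta(m^2\log m))$ for polynomials on exponential curves, an analytic counterpart of our Example 1.

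## 2 Preliminaries

**The response model.** Let $\mathcal X=\{x_0,\dots,x_p\}$ consist of $N=p+1$ distinct items in the unit ball of $\mathbb R^d$. A user is described by the pseudo-ideal point $v=-2Mu$. Asked about $(x,x')$, the user returns $Y\in\{-1,+1\}$ with
$$\Pr[Y=y]=\frac1{1+e^{-y\psi}},\qquad \psi=\langle xx^\top-x'x'^\top,M\rangle+\langle x-x',v\rangle .$$
Responses are independent given the parameters, including responses to a repeated query. We assume $M\succ0$, $\|M\|_F\le\zeta_M$ and $\|v\|\le\zeta_v$, for known $\zeta_M,\zeta_v>0$. This is WSV's probabilistic model with the link used in their experiments.

**The error floor.** A learner asks each of $K$ users at most $m$ queries, possibly adaptively and at random. Define
$$\mathcal R(m,K)=\inf_{\text{learners}}\ \sup_{M,v_1,\dots,v_K}\mathbb E\|\hat M-M\|_F,\qquad \mathcal E_m=\inf_K\mathcal R(m,K).$$

Suppose that $\mathcal X$ is a union of clusters $\mathcal X_\lambda\subset V_\lambda$, where the $V_\lambda$, $\lambda\in\Lambda$, are subspaces. In the *local* problem, each cluster has its own $K$ users, who compare only its items. This is the setting of WSV's divide-and-conquer algorithm. We write $\mathcal R^{\rm loc}$ and $\mathcal E^{\rm loc}_m$ for the corresponding quantities. Note that $\mathcal E^{\rm loc}_m\ge\mathcal E_m$.

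**Notation.** For $1\le j\le p$ and $a\in\mathbb R^p$, put
$$\delta_j=x_j-x_0,\quad \Delta_j=x_jx_j^\top-x_0x_0^\top,\quad \delta(a)=\sum_j a_j\delta_j,\quad \Delta(a)=\sum_j a_j\Delta_j .$$
Following WSV, $\mathcal X$ *quadratically spans* $\mathbb R^d$ if the map $(H,b)\mapsto(\langle\Delta_j,H\rangle+\langle\delta_j,b\rangle)_{j}$ is injective on $\mathrm{Sym}(\mathbb R^d)\oplus\mathbb R^d$. We then write $\sigma>0$ for its least singular value.

Let $w_0=1$ and $w_j=\exp(\langle\Delta_j,M\rangle+\langle\delta_j,v\rangle)$. The query $(x_i,x_j)$ returns $+1$ with probability $w_i/(w_i+w_j)$. For a measure or density $\nu$, let $\check\nu(s)=\int e^{\langle s,v\rangle}\,d\nu(v)$. Both of our bounds rest on the identity
$$\int w_1^{a_1}\cdots w_p^{a_p}\,d\nu(v)=e^{\langle\Delta(a),M\rangle}\,\check\nu(\delta(a)).\tag{1}$$

## 3 An impossibility result for every budget

By (1), a change in $M$ can be hidden by changing $\check\nu$ at finitely many points $\delta(a)$. The cost of doing so depends on how close together these points are. To handle uneven arrangements, we measure this modulo a subspace. The case $W=\{0\}$ contains the main idea.

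**Definition 1.** Let $W$ be a subspace such that $J=\{j:\delta_j\notin W\}$ is nonempty, and let $P$ be the orthogonal projection onto $W^\perp$. Set
$$\operatorname{gap}_W(L)=\min\Big\{\Big\|P\sum_{j\in J}a_j\delta_j\Big\|:\ a\in\mathbb Z^J,\ 0<\|a\|_\infty\le L\Big\}.$$

**Theorem 1.** *There is a constant $C=C(d,N,\zeta_v)$ with the following property. Suppose that $\operatorname{gap}_W(pm)\ge m/D$ for some $D\ge2$. Let $M$ and $M'=M+H$ be admissible metrics such that*
$$\|H\|_F\le D^{-CD}\qquad\text{and}\qquad\langle\Delta_j,H\rangle=0\ \text{ for all }j\notin J.$$
*Then there are distributions $\mu,\mu'$ on $\{\|v\|\le\zeta_v\}$ such that $M$ with users drawn i.i.d. from $\mu$, and $M'$ with users drawn i.i.d. from $\mu'$, give the same law of observations to every learner with budget $m$, for every $K$. In particular, $\mathcal E_m\ge\|H\|_F/2$.*

The proof is in Appendix A. Taking $W=\{0\}$ gives the following.

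**Corollary 1.** *If $\delta_1,\dots,\delta_p$ are linearly independent over $\mathbb Q$, then $\mathcal E_m>0$ for every $m$.*

WSV's negative result makes all metrics consistent with the data, but it requires $m\le d$ and generic pairwise relations. Corollary 1 concerns nearby metrics. It holds at every budget, and it applies to the subspace-clusterable sets covered by WSV's positive results.

**Remark 1.** The bound survives finite precision. Moving each item by at most $\eta$ changes $\operatorname{gap}_{\{0\}}(L)$ by at most $2pL\eta$.

## 4 Approximate recovery from integer combinations

When the points $\delta(a)$ fill a cube densely, the population has very little freedom to hide a change in $M$.

**Definition 2.** For an integer $L$, the set $\mathcal X$ is *$(L,R,h)$-covering* if every point of $[-R,R]^d$ is within $\ell_\infty$-distance $h$ of some $\delta(a)$ with $a\in\mathbb Z^p$ and $\|a\|_\infty\le L$.

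> **Algorithm 1: Metric learning from response counts** (budget $m=4pL$)
>
> 1. Ask every user each query $(x_j,x_0)$ exactly $4L$ times. Record the vector in $\{0,\dots,4L\}^p$ that counts the user's $+1$ responses.
> 2. Let $\hat\pi$ be the empirical distribution of these vectors.
> 3. Let $\pi_{M',\mu'}$ be the law of the count vector under the metric $M'$ when $v\sim\mu'$. Minimize $\|\pi_{M',\mu'}-\hat\pi\|_\infty$ over $M'\succeq0$ with $\|M'\|_F\le\zeta_M$ and distributions $\mu'$ on $\{\|v\|\le\zeta_v\}$.
>
> **Output:** the matrix $\hat M$ of a minimizer, which exists by compactness.

**Theorem 2.** *There are constants $c_0=c_0(d)>0$ and $C=C(d,N,\zeta_M,\zeta_v)$ with the following property. Let $\mathcal X$ quadratically span $\mathbb R^d$ and be $(L,R,h)$-covering, where $2\le R\le L$, $h\le1$, and $k:=\lfloor c_0R/h\rfloor\ge1$. Then for all admissible $M,v_1,\dots,v_K$, Algorithm 1 satisfies*
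$$\mathbb E\|\hat M-M\|_F\le\sigma^{-1}e^{C(L+k)}\big(K^{-1/2}+h^k\big).$$

The proof is in Appendix B. It compares two explanations of the same data through a fourfold product in which both metrics cancel. This product is an entire function that nearly vanishes on a dense set, so it is small on the whole cube. That forces the two metrics to nearly agree.

## 5 The exact rate for subspace clusters

Fix subspaces $V_\lambda$ of dimensions $r_\lambda\ge1$, with orthonormal bases $B_\lambda$, indexed by a finite set $\Lambda$. Call $\Lambda'\subset\Lambda$ *determining* if $M\mapsto(B_\lambda^\top MB_\lambda)_{\lambda\in\Lambda'}$ is injective on $\mathrm{Sym}(\mathbb R^d)$.

**Assumption 1 (Random clusters).** The family $\Lambda$ is determining. Cluster $\lambda$ consists of $N_\lambda\ge\binom{r_\lambda+2}{2}$ uniform points of the unit ball of $V_\lambda$, and all items are independent.

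The bound on $N_\lambda$ is exactly what a cluster needs to quadratically span $V_\lambda$ almost surely. So $\mathcal X$ is almost surely subspace-clusterable in the sense of WSV. A single cluster with $V_\lambda=\mathbb R^d$ gives a fully generic item set.

**Definition 3.** Let $\mathcal W$ be the set of all sums of subfamilies of $(V_\lambda)$, including $\{0\}$. Put $N(W)=\sum_{V_\lambda\subset W}N_\lambda$ for $W\ne\{0\}$, and $N(\{0\})=1$. Define
$$\kappa=\min_{W\in\mathcal W,\ W\ne\mathbb R^d}\frac{N-N(W)}{d-\dim W},\qquad \kappa_{\rm loc}=\max_{\Lambda'\text{ determining}}\ \min_{\lambda\in\Lambda'}\frac{N_\lambda-1}{r_\lambda}.$$

Thus $\kappa$ is the least number of items lying off a subspace per dimension that the subspace misses. We always have $\kappa\ge\kappa_{\rm loc}\ge2$ (Appendix C).

**Theorem 3.** *Under Assumption 1, the following hold.*

1. *For every $\alpha\in(0,1)$ there are $c,C,m_0>0$ such that for each $m\ge m_0$, with probability at least $1-\alpha$ over the items,*
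$$\exp(-Cm^\kappa\log m)\le\mathcal E_m\le\exp(-c\,m^\kappa\log m).$$
2. *Almost surely, $\mathcal E_m>0$ for all $m$, and $\mathcal E_m=\exp(-m^{\kappa+o(1)})$ as $m\to\infty$.*
3. *Almost surely, as $\varepsilon\to0$, we have $\mathcal R(m,K)\le\varepsilon$ for some*
$$m=(\log\tfrac1\varepsilon)^{1/\kappa+o(1)}\qquad\text{and}\qquad K=\varepsilon^{-2-o(1)}.$$
*The exponent $1/\kappa$ cannot be lowered for any $K$. At this budget, the exponent $2$ cannot be lowered either.*

*The same statements hold for $\mathcal E_m^{\rm loc}$ and $\mathcal R^{\rm loc}$, with $\kappa_{\rm loc}$ in place of $\kappa$.*

The proof is in Appendix C. The constants may depend on $\alpha$, the subspaces, the cluster sizes, $\zeta_M$ and $\zeta_v$.

**Corollary 2 (The cost of dividing).** *Under Assumption 1, let all clusters have dimension $r$ and size $N_0$. Suppose that any $t$ of the subspaces span dimension $\min\{d,rt\}$. Then*
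$$\kappa=\frac{N-1}{d},\qquad\kappa_{\rm loc}=\frac{N_0-1}{r},\qquad\frac{\kappa}{\kappa_{\rm loc}}\ge\frac{d+1}{r+1}.$$

Here the unrestricted exponent equals that of $N$ fully generic items. Subspace structure therefore does not improve the exponent, while confining users to subspaces with $r<d$ worsens it. This comparison is for fixed $d$ and large $m$. The advantage of local learners is that their constants can be free of $d$, as the next example shows.

**Example 1.** For each $b\in\{e_i\}_i\cup\{(e_i+e_j)/\sqrt2\}_{i<j}$, take the cluster $\{0,\xi b,b\}$. For every $\xi\in(0,1)$, two unquantized comparisons per user determine $M$. Binary responses behave differently:

- If $\xi=1/2$, then $\mathcal E_2^{\rm loc}=0$, by Rasch's argument.
- If $\xi=1/\sqrt2$, there are $c,C,m_0>0$ depending only on $\zeta_M,\zeta_v$ such that for all $d$ and all $m\ge m_0$,
$$\exp(-Cm^2\log m)\le\mathcal E_m^{\rm loc}\le2d^2\exp(-c\,m^2\log m).$$

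In the second case exact local recovery is impossible at every budget, yet $O(\sqrt{\log(d/\varepsilon)})$ comparisons per user give error $\varepsilon$.

## 6 Conclusion and future work

For random subspace clusters and logistic responses, the $m^{-1/4}$ guarantee can be improved to $\exp(-\Theta(m^\kappa\log m))$ and no further. Our analysis uses a known logistic link, a fixed finite item set, and independent responses to repeated queries. It does not cover fresh items for every user, as in WSV's experiments. We also make no claim that Algorithm 1 is computationally efficient. Efficient estimators, other links, and the dependence of the constants on $d$ and $N$ remain open.

---

# Supplementary Material

## A Proofs for Section 3

For a polynomial $G$, let $\|G\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Let $T_k$ be the Chebyshev polynomial of degree $k$.

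**Lemma A.1 (Interpolation).** *Let $R\ge1$ and $h>0$. Let $S\subset[-R,R]^n$ satisfy $h\le\|s-s'\|_\infty\le R$ for distinct $s,s'\in S$, and let $k\ge6\sqrt n\,R/h$ be odd. For every $y\in\mathbb R^S$ there is a polynomial $G$, of degree at most $2k-2$ in each variable, such that $G(s)=y_s$ on $S$ and*
$$\|G\|_1\le2|S|\,6^{2nk}\|y\|_\infty .$$

*Proof.* Since $k$ is odd, $q(t)=T_k(t)/(kt)$ is a polynomial with $q(0)^2=1$. The identity $|T_k(\sin\vartheta)|=|\sin k\vartheta|$ gives $|q(t)|\le\min\{1,1/(k|t|)\}$ on $[-1,1]$. Put $\Phi(t)=\prod_{i=1}^nq(t_i/R)^2$.

Fix $s\in S$. Each cell $s+h(\ell+[-\frac12,\frac12)^n)$, $\ell\in\mathbb Z^n$, contains at most one $s'\in S$, and that point has $|s_i'-s_i|\ge h|\ell_i|/2$ for all $i$. Hence
$$\sum_{s'\ne s}\Phi(s-s')\le\Big(1+\frac{\pi^2}3\Big(\frac{2R}{kh}\Big)^2\Big)^n-1\le e^{\pi^2/27}-1<\frac12 .$$
The matrix $(\Phi(s-s'))_{s,s'}$ is therefore diagonally dominant with unit diagonal. So there is an interpolant $G(t)=\sum_sc_s\Phi(t-s)$ with $\|c\|_\infty\le2\|y\|_\infty$.

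The Chebyshev recurrence gives $\|q\|_1\le3^k$. Substituting $(t_i-s_i)/R$, which has norm at most $2$, gives a polynomial of norm at most $6^k$. Thus $\|\Phi(\cdot-s)\|_1\le6^{2nk}$. ∎

### Proof of Theorem 1

**Step 1: matching monomials.** Identify $W^\perp$ isometrically with $\mathbb R^n$. Set $L=pm$, $R=2pL$ and $b=\zeta_v/\sqrt n$. Since $\operatorname{gap}_W(L)\le2$, we have $m\le2D$.

For $a\in\{0,\dots,L\}^J$, let $s_a=P\delta(a)$. These points have Euclidean norm at most $R$, and they satisfy the hypothesis of Lemma A.1 with $h=m/(D\sqrt n)$. Let $k$ be the least odd integer that is at least $6\sqrt nR/h=12np^2D$. Then $L$, $R$ and $k$ are all $O(D)$.

Let $\nu$ be the uniform density on $[-b,b]^n$. Let $\phi$ be the density of a vector with independent coordinates, each a sum of $2k$ independent uniform variables on $[-\frac b{2k},\frac b{2k}]$. Then $\phi$ is supported in $[-b,b]^n$, and $\check\phi\ge1$ by Jensen's inequality.

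Each uniform factor is bounded by $k/b$, and its derivative is a measure of total variation $2k/b$. So when every $\gamma_i\le2k-2$, the distributional derivative $\partial^\gamma\phi$ is a function bounded by $(1+2k/b)^{2nk}$.

Apply Lemma A.1 to the values
$$y_a=\big(e^{-\langle\Delta(a),H\rangle}-1\big)\,\check\nu(s_a)/\check\phi(s_a).$$
For large $C$ we have $|\langle\Delta(a),H\rangle|\le R\|H\|_F\le1$, so $|y_a|\le2Re^{R\zeta_v}\|H\|_F$. Let $G$ be the interpolant and put $g=G(-\partial)\phi$. Integration by parts gives $\check g=G\check\phi$. Moreover,
$$\|g\|_\infty\le4(L+1)^p\,6^{2nk}(1+2k/b)^{2nk}Re^{R\zeta_v}\|H\|_F\le D^{C'D}\|H\|_F,$$
where $C'=C'(d,N,\zeta_v)$. For large $C$, this is at most $\frac12(2b)^{-n}$. Hence $\nu'=\nu+g$ is positive on the cube, and
$$\check\nu'(s_a)=e^{-\langle\Delta(a),H\rangle}\,\check\nu(s_a).$$

Regard $\nu$ and $\nu'$ as measures on $W^\perp\subset\mathbb R^d$. For $a\in\{0,\dots,L\}^p$, both $P\delta(a)$ and $\langle\Delta(a),H\rangle$ depend only on the coordinates in $J$. By (1), every polynomial $F$ of degree at most $L$ in each of $w_1,\dots,w_p$ therefore satisfies
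$$\int F(w(M,v))\,d\nu=\int F(w(M',v))\,d\nu'.\tag{2}$$

**Step 2: clearing denominators.** Let $Z(w)=\prod_{0\le i<j\le p}(w_i+w_j)^m$, which has degree $L$ in each variable. Define probability measures by
$$d\mu\propto Z(w(M,v))\,d\nu,\qquad d\mu'\propto Z(w(M',v))\,d\nu'.$$
By (2), their normalizing constants agree.

The likelihood $\mathcal L(w)$ of any list of at most $m$ answered queries is a product of at most $m$ factors $w_i/(w_i+w_j)$. So $Z\mathcal L$ is a polynomial of degree at most $L$ in each variable, and (2) gives
$$\int\mathcal L(w(M,v))\,d\mu=\int\mathcal L(w(M',v))\,d\mu'.\tag{3}$$

**Step 3: arbitrary learners.** Condition on the learner's internal randomness. The probability of any transcript consistent with its strategy is a product, over users, of integrals of the form (3). So the two transcript laws coincide. Since $\|\hat M-M\|_F+\|\hat M-M'\|_F\ge\|H\|_F$, one of the two average risks is at least $\|H\|_F/2$. The worst-case risk is at least as large. ∎

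## B Proofs for Section 4

We use two classical facts about a polynomial $q$ of degree at most $k$ with $|q|\le1$ on $[-1,1]$:

- Chebyshev's growth bound: $|q(2)|\le T_k(2)\le4^k$.
- Bernstein's inequality: $|q'(t)|\le k/\sqrt{1-t^2}$ for $|t|<1$.

The first lemma is a weak multivariate form of an inequality of Coppersmith and Rivlin (1992). The second is a local form of the stability theorem of Hyers (1941).

**Lemma B.1 (Sampling).** *For each $n$ there are $c_n,C_n>0$ with the following property. Suppose that every point of $\Omega=[-R,R]^n$ is within $\ell_\infty$-distance $h$ of a point of $S$. If $1\le k\le c_nR/h$, then every polynomial $G$ of total degree at most $k$ satisfies*
$$\sup_\Omega|G|\le C_n^k\sup_{S\cap\Omega}|G|.$$

*Proof.* Rescale so that $R=1$ and $kh\le c_n$. Write $\|\cdot\|$ for the supremum on $\Omega$, and assume $G\ne0$. Put
$$\tilde G(t)=G(t)\prod_i(1-t_i^2)^k,\qquad\gamma=\tfrac14(\tfrac34)^n .$$
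Chebyshev's bound along lines through the origin gives $\|G\|\le4^k\sup_{\Omega/2}|G|$. Hence $\|\tilde G\|\ge\gamma^k\|G\|$. It follows that a maximizer $t$ of $|\tilde G|$ has $1-t_i^2\ge\gamma$ for all $i$.

Choose $t'\in S$ within $h$ of $t$. If $c_n\le\gamma/8$, every point $z$ between $t$ and $t'$ has $1-z_i^2\ge\gamma/2$. In particular $t'\in\Omega$. On this segment, Bernstein's inequality gives $|\partial_i\tilde G|\le3k\sqrt{2/\gamma}\,\|\tilde G\|$. If also $3nc_n\sqrt{2/\gamma}\le\frac12$, then
$$|G(t')|\ge|\tilde G(t')|\ge\tfrac12\|\tilde G\|\ge\tfrac12\gamma^k\|G\|.\qquad∎$$

**Lemma B.2 (Almost additive functions).** *Let $\tau:\mathbb R^d\to\mathbb R$ be continuous with $\tau(0)=0$. Suppose that $|\tau(s+t)-\tau(s)-\tau(t)|\le E$ for all $s,t\in[-R,R]^d$. Then some $b\in\mathbb R^d$ satisfies $|\tau(s)-\langle b,s\rangle|\le5dE$ on $[-R,R]^d$.*

*Proof.* First let $d=1$. Subtract a linear function so that $\tau(R)=0$, and let $S=\max_{[0,R]}|\tau|$. For $0\le t\le R/2$, doubling gives $|\tau(t)|\le(S+E)/2$. For $R/2\le t\le R$,
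$$|\tau(t)|\le|\tau(R-t)|+E\le(S+3E)/2 .$$
Hence $S\le3E$, and $|\tau(-t)|\le|\tau(t)|+E\le4E$ for $t\in[0,R]$. For general $d$, apply this on each axis and use $|\tau(s)-\sum_i\tau(s_ie_i)|\le(d-1)E$. ∎

### Proof of Theorem 2

Take $c_0=c_{2d}$ from Lemma B.1. Below, $C$ depends only on $d,N,\zeta_M,\zeta_v$ and may change between lines. We claim that any two feasible pairs with $\|\pi_{M,\mu}-\pi_{M',\mu'}\|_\infty\le\eta$ satisfy
$$\|M'-M\|_F\le\sigma^{-1}e^{C(L+k)}(\eta+h^k).\tag{4}$$

The claim implies the theorem. Let $\mu$ be the empirical distribution of $v_1,\dots,v_K$. Then $\hat\pi$ is an average of $K$ independent random unit vectors, and its mean is $\pi_{M,\mu}$. So $\mathbb E\|\hat\pi-\pi_{M,\mu}\|_\infty\le K^{-1/2}$. Apply (4) to the algorithm's minimizer with $\eta=2\|\hat\pi-\pi_{M,\mu}\|_\infty$, and take expectations. We now prove (4).

**Step 1: cancelling both metrics.** Let $d\nu=\prod_{j=1}^p(1+w_j(M,v))^{-4L}\,d\mu$. Its total mass lies in $[e^{-CL},1]$. By (1),
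$$F(a):=\frac{\pi_{M,\mu}(a)}{\prod_j\binom{4L}{a_j}}=e^{\langle\Delta(a),M\rangle}\,\check\nu(\delta(a)),\qquad a\in\{0,\dots,4L\}^p.\tag{5}$$
Define $\nu'$ and $F'$ in the same way from $(M',\mu')$. The number $F(a)$ is the probability of one particular answer sequence. Hence $F$ and $F'$ take values in $[e^{-CL},1]$, and $|F-F'|\le\eta$.

Let $a_*=(2L,\dots,2L)$. Put $U(s)=\check\nu(\delta(a_*)+s)$ and $U'(s)=\check\nu'(\delta(a_*)+s)$, where the prime refers to the second pair. Define
$$\Gamma(s,t)=U'(s+t)\,U'(0)\,U(s)\,U(t)-U(s+t)\,U(0)\,U'(s)\,U'(t).$$
For integer vectors $a,a'$ of $\ell_\infty$-norm at most $L$, equation (5) shows that $\Gamma(\delta(a),\delta(a'))$ equals $e^{-\langle\Delta(2a_*+a+a'),\,M+M'\rangle}$ times
$$F'(a_*{+}a{+}a')F'(a_*)F(a_*{+}a)F(a_*{+}a')-F(a_*{+}a{+}a')F(a_*)F'(a_*{+}a)F'(a_*{+}a').$$
Therefore $|\Gamma(\delta(a),\delta(a'))|\le4\eta\,e^{CL}$.

**Step 2: extending to the cube.** The function $\Gamma$ is the Laplace transform of a signed measure on $\mathbb R^{2d}$. This measure has total variation at most $e^{CL}$ and is supported in the ball of radius $4\zeta_v$.

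Let $\Gamma_k$ be the Taylor polynomial of $\Gamma$ at the origin of total degree $k$. On $\Omega=[-R,R]^{2d}$, the remainder bound for the exponential function gives
$$|\Gamma-\Gamma_k|\le e^{CL}e^{CR}\frac{(CR)^{k+1}}{(k+1)!}\le e^{C(L+k)}h^k .$$
Here we used $R\le L$, $k+1\ge c_0R/h$ and $h\le1$. By the covering property, Lemma B.1 applies to $\Gamma_k$ and the points $(\delta(a),\delta(a'))$. Combining it with Step 1,
$$\sup_\Omega|\Gamma|\le e^{C(L+k)}(\eta+h^k).$$

**Step 3: extracting the metric.** Put
$$\tau(s)=\log\frac{U'(s)\,U(0)}{U(s)\,U'(0)} .$$
Then $\tau(s+t)-\tau(s)-\tau(t)$ is the difference of the logarithms of the two products in $\Gamma(s,t)$. Both products are at least $e^{-CL}$ on $\Omega$. So Lemma B.2 gives a vector $b$ with
$$|\tau(s)-\langle b,s\rangle|\le e^{C(L+k)}(\eta+h^k)\quad\text{on }[-R,R]^d .$$
This cube contains every $\delta_j$, since $R\ge2$. By (5),
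$$\big|\tau(\delta_j)+\langle\Delta_j,M'-M\rangle\big|=\Big|\log\frac{F'(a_*+e_j)}{F(a_*+e_j)}-\log\frac{F'(a_*)}{F(a_*)}\Big|\le2e^{CL}\eta .$$
Thus $|\langle\Delta_j,M'-M\rangle+\langle\delta_j,b\rangle|\le e^{C(L+k)}(\eta+h^k)$ for all $j$. The definition of $\sigma$ now gives (4). ∎

## C Proofs for Section 5

Constants in this appendix may depend on the subspaces, the cluster sizes, $\zeta_M$ and $\zeta_v$.

### C.1 Basic properties

A determining family spans $\mathbb R^d$. Otherwise some $b\neq0$ is orthogonal to all its subspaces, and $bb^\top$ restricts to zero on each.

Almost surely, $\mathcal X$ quadratically spans $\mathbb R^d$. Indeed, suppose that $x^\top Hx+\langle b,x\rangle$ is constant on $\mathcal X$. Each cluster quadratically spans its subspace, so $B_\lambda^\top HB_\lambda=0$ and $B_\lambda^\top b=0$ for all $\lambda$. Hence $H=0$ and $b=0$.

Almost surely, the $\delta_j$ are independent over $\mathbb Q$, since each nontrivial integer combination has an atomless law. Corollary 1 then gives $\mathcal E_m^{\rm loc}\ge\mathcal E_m>0$ for all $m$.

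Since $(N_\lambda-1)/r_\lambda\ge(r_\lambda+3)/2$, we have $\kappa_{\rm loc}\ge2$. Finally, let $\Lambda'$ attain $\kappa_{\rm loc}$ and let $W\in\mathcal W$ be proper. Summing over those $\lambda\in\Lambda'$ with $V_\lambda\not\subset W$,
$$N-N(W)\ge\sum(N_\lambda-1)\ge\kappa_{\rm loc}\sum r_\lambda\ge\kappa_{\rm loc}(d-\dim W).$$
Hence $\kappa\ge\kappa_{\rm loc}$.

### C.2 Integer combinations of random items

Build a chain $\mathbb R^d=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_t=\{0\}$ as follows. Choose $W_{i+1}$ to minimize
$$\frac{N(W_i)-N(W)}{\dim W_i-\dim W}\quad\text{over }W\in\mathcal W,\ W\subsetneq W_i,$$
and call the minimum $\beta_i$. Then $\beta_0=\kappa$. Every $W\in\mathcal W$ inside $W_i$ satisfies $N(W_i)-N(W)\ge\beta_i(\dim W_i-\dim W)$, with equality for $W_{i+1}$. Subtracting gives
$$N(W)-N(W_{i+1})\le\beta_i(\dim W-\dim W_{i+1}).\tag{6}$$
Taking $W=W_{i+2}$ shows that $\beta_{i+1}\ge\beta_i$. So every $\beta_i$ is at least $\kappa$.

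*Layer $i$* consists of the clusters whose subspace lies in $W_i$ but not in $W_{i+1}$. Label the items so that $x_0$ belongs to the last layer, $t-1$. Let $J_i$ index the items of layer $i$ other than $x_0$. Let $P_i$ be the orthogonal projection onto $W_i\cap W_{i+1}^\perp$, and define
$$\Psi_i:\mathbb R^{J_i}\to W_i\cap W_{i+1}^\perp,\qquad\Psi_ia=P_i\delta(a).$$
This map is almost surely onto. By the convention $N(\{0\})=1$, we have $|J_i|=\beta_i(\dim W_i-\dim W_{i+1})$ in every layer.

Let $g_i(L)$ be the minimum of $\|\Psi_ia\|$ over nonzero integer vectors with $\|a\|_\infty\le L$. Almost surely, $g_0=\operatorname{gap}_{W_1}$.

**Lemma C.1 (Separation).** *For $L\ge1$ and $\theta\in(0,1]$, we have $\Pr[g_i(L)<\theta L^{1-\beta_i}]\le C\theta$.*

*Proof.* Write $\Psi_ia=\sum_xz_xP_ix$, where $x$ ranges over the items of layer $i$ and $z$ is a nonzero integer vector with $\|z\|_\infty\le pL$. In the last layer, the sum includes $x_0$ and $\sum_xz_x=0$; set $\iota=1$. In any other layer $P_ix_0=0$; set $\iota=0$.

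Fix the set of clusters on which $z$ is nonzero, and number them $1,\dots,n$. Let $q_\ell\ge1$ be the largest $|z_x|$ in cluster $\ell$. Put $Y_\ell=P_i(V_1+\dots+V_\ell)$ and $Y_0=\{0\}$. Let $f_\ell=\dim Y_\ell-\dim Y_{\ell-1}$ and $f=\sum_\ell f_\ell\ge1$. We claim that
$$\Pr\Big[\Big\|\sum_xz_xP_ix\Big\|\le h\Big]\le C\prod_\ell(h/q_\ell)^{f_\ell}.$$

To see this, pick in each cluster an item $y_\ell$ with coefficient $\pm q_\ell$, and condition on all other items. The projection of the sum onto $Y_\ell\cap Y_{\ell-1}^\perp$ does not involve $y_1,\dots,y_{\ell-1}$. Given $y_{\ell+1},\dots,y_n$, it is a translate of $\pm q_\ell$ times a fixed surjective linear image of $y_\ell$. Its density is therefore at most $Cq_\ell^{-f_\ell}$. Integrating out $y_1,y_2,\dots$ in this order proves the claim.

At most $Cq_1^{-\iota}\prod_\ell q_\ell^{N_\ell-1}$ vectors $z$ have given values $q_\ell$. Indeed, one coordinate in cluster $\ell$ equals $\pm q_\ell$, and when $\iota=1$ another coordinate of cluster 1 is determined by the rest. Since $N_\ell\ge f_\ell+2$, summing over all $q_\ell\le pL$ with $h=\theta L^{1-\beta_i}$ gives at most
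$$Ch^fL^{\sum N_\ell-\iota-f}=C\theta^fL^{\sum N_\ell-\iota-\beta_if}.$$
Apply (6) to $W=W_{i+1}+V_1+\dots+V_n$. This gives $\sum N_\ell-\iota\le N(W)-N(W_{i+1})\le\beta_if$. So the sum is at most $C\theta$, and a union bound over sets of clusters finishes the proof. ∎

The next lemma is a standard transference argument. It uses Minkowski's second theorem (Cassels, 1959): the product of the successive minima of a symmetric convex body $\mathcal B\subset\mathbb R^q$, with respect to $\mathbb Z^q$, is at most $2^q/\operatorname{vol}(\mathcal B)$.

**Lemma C.2 (Separation implies covering).** *Let $\Psi:\mathbb R^q\to\mathbb R^n$ be onto, with $q\le N$ and $\beta=q/n>1$. Let $L\ge1$ and $\theta\in(0,1]$. Suppose that $\|\Psi\|\le2N$, that $\|\Psi^+\|\le1/\theta$, and that $\|\Psi a\|\ge\theta L^{1-\beta}$ for all nonzero integer $a$ with $\|a\|_\infty\le L$. Then for every $s$ with $\|s\|\le L$, some integer vector $a$ satisfies*
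$$\|a\|_\infty\le C\theta^{-n}L,\qquad\|\Psi a-s\|\le C\theta^{-n}L^{1-\beta}.$$

*Proof.* Let $\mathcal B=\{a:\|a\|_\infty\le L,\ \|\Psi a\|\le\frac12\theta L^{1-\beta}\}$. It contains the product of a ball of radius $L/2$ in $\ker\Psi$ and a ball of radius $\theta L^{1-\beta}/(4N)$ in $(\ker\Psi)^\perp$. Hence
$$\operatorname{vol}(\mathcal B)\ge cL^{q-n}\theta^nL^{n-q}=c\theta^n .$$
The body contains no nonzero integer point, so all its successive minima are at least $1$. By Minkowski's theorem, $C\theta^{-n}\mathcal B$ contains $q$ linearly independent integer vectors. Expand $\Psi^+s$ in these vectors and round the coefficients. This gives an integer vector $a$ with $a-\Psi^+s\in qC\theta^{-n}\mathcal B$, and both bounds follow. ∎

For integers $A\ge1$ and $R\ge2$, call $\mathcal X$ *$A$-regular at scale $R$* if
$$\operatorname{gap}_{W_1}(R)\ge R^{1-\kappa}/A\qquad\text{and}\qquad\mathcal X\text{ is }(AR,\,R,\,AR^{1-\kappa})\text{-covering}.$$
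This property is preserved when $A$ increases.

**Lemma C.3 (Regularity).**

1. *For every $\alpha>0$ there is an $A$ such that, for each $R$, the set $\mathcal X$ is $A$-regular at scale $R$ with probability at least $1-\alpha$.*
2. *Almost surely, $\mathcal X$ is $\lceil\log R\rceil^{3d^2+1}$-regular at all large scales $R$.*

*Proof.* Given $\theta\in(0,1]$, let $A_0=C\theta^{-d}$, with $C\ge1$ from Lemma C.2, and let $L_i=(3NA_0)^i\sqrt d\,R$. Suppose that
$$g_0(R)\ge\theta R^{1-\kappa},\qquad g_i(L_i)\ge\theta L_i^{1-\beta_i},\qquad\|\Psi_i^+\|\le1/\theta\qquad(0\le i<t).\tag{7}$$

Fix $s\in[-R,R]^d$ and put $s^{(0)}=s$. Given $s^{(i)}$ of norm at most $L_i$, Lemma C.2 provides $a^{(i)}\in\mathbb Z^{J_i}$ with $\|a^{(i)}\|_\infty\le A_0L_i$ such that $s^{(i+1)}=s^{(i)}-\delta(a^{(i)})$ satisfies
$$\|P_is^{(i+1)}\|\le A_0L_i^{1-\beta_i}\le A_0R^{1-\kappa}.$$
Also $\|s^{(i+1)}\|\le L_i+2NA_0L_i\le L_{i+1}$, so the construction can continue.

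Later steps subtract vectors of $W_{i+1}$, which leaves the $P_i$-component unchanged. Hence $\|s^{(t)}\|\le dA_0R^{1-\kappa}$. The vector $a=\sum_ia^{(i)}$ shows that (7) implies $A$-regularity at scale $R$, with $A=\lceil C\theta^{-d^2}\rceil$ for a larger $C$.

For part 1, Lemma C.1 shows that (7) fails with probability at most $C\theta+\sum_i\Pr[\|\Psi_i^+\|>1/\theta]$. This tends to zero with $\theta$, uniformly in $R$.

For part 2, apply Lemma C.1 with $L=2^l$ and $\theta=l^{-2}$. By Borel–Cantelli and monotonicity of $g_i$, almost surely $g_i(L)\ge L^{1-\beta_i}(\log L)^{-5/2}$ for all large $L$. Now take $\theta=(\log R)^{-3}$. For large $R$ we have $R\le L_i\le R^2$, so (7) holds. ∎

### C.3 Proof of Theorem 3

**Lower bound on the floor.** Suppose that $\mathcal X$ is $A$-regular at scale $pm$. Then Theorem 1 applies with $W=W_1$ and $D=Ap^{\kappa-1}m^\kappa$. Take $M=\zeta_MI/(2\sqrt d)$, and let $H$ be a positive multiple of the projection onto $W_1^\perp$. If $j\notin J$, then $x_0,x_j\in W_1$, so $\langle\Delta_j,H\rangle=0$. Therefore
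$$\mathcal E_m\ge\tfrac12\min\{\zeta_M/2,\ D^{-CD}\}.\tag{8}$$
With Lemma C.3, this gives the lower bounds in parts 1 and 2.

**Upper bound on the floor.** Suppose that $\mathcal X$ is $A$-regular at a large scale $R$, with $A\le R^{1/4}$. Apply Theorem 2 with $L=AR$ and $h=AR^{1-\kappa}$. Since $\kappa\ge2$, we have $h\le R^{-3/4}$ and $k=\lfloor c_0R^\kappa/A\rfloor\ge L$. Hence
$$\mathcal R(4pAR,K)\le\sigma^{-1}e^{Ck}\big(K^{-1/2}+R^{-3k/4}\big).\tag{9}$$
Take $R=\lfloor m/(4pA)\rfloor$ and let $K\to\infty$.

For part 1, choose constants $A$ and $\sigma_0>0$ so that regularity at scale $pm$, regularity at scale $R$, and $\sigma\ge\sigma_0$ each fail with probability at most $\alpha/3$. Then $k\asymp m^\kappa$, and (9) gives the upper bound. For part 2, take $A=\lceil\log m\rceil^{3d^2+1}$, so that $k=m^{\kappa-o(1)}$.

**The number of users.** Let $\ell=\log\frac1\varepsilon$, and take
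$$A=\lceil\log\ell\rceil^{3d^2+1},\qquad R=\big\lceil(A\ell/\sqrt{\log\ell})^{1/\kappa}\big\rceil .$$
For small $\varepsilon$ we have $R\le\ell$, so $\mathcal X$ is $A$-regular at scale $R$. Also $k\asymp\ell/\sqrt{\log\ell}$, which gives $k=o(\ell)$ and $k\log R/\ell\to\infty$. By (9), risk $\varepsilon$ is attained with $K=\varepsilon^{-2-o(1)}$ and $m=4pAR=\ell^{1/\kappa+o(1)}$.

Part 2 shows that the exponent of $m$ is optimal. For $K$, compare $M$ and $M+H$ with every $v=0$. Each query contributes at most $\frac18(2\|H\|_F)^2$ to the Kullback–Leibler divergence. Taking $\|H\|_F\asymp(mK)^{-1/2}$, Pinsker's inequality and the two-point argument give $\mathcal R(m,K)\ge c/\sqrt{mK}$. This proves part 3.

**Local learners.** Responses in cluster $\lambda$ depend only on $Q_\lambda=B_\lambda^\top MB_\lambda$ and $B_\lambda^\top v$, which obey the same norm bounds. This is WSV's reduction to subspaces. In these coordinates, the cluster satisfies Assumption 1 with a single subspace, and its exponent is $\kappa_\lambda=(N_\lambda-1)/r_\lambda$.

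For the upper bounds, run Algorithm 1 on each cluster of a determining family $\Lambda'$ that attains $\kappa_{\rm loc}$. Combine the estimates by least squares, as WSV do. Injectivity gives
$$\|\hat M-M\|_F\le C\sum_{\lambda\in\Lambda'}\|\hat Q_\lambda-Q_\lambda\|_F,$$
and (9) bounds each term with an exponent $\kappa_\lambda\ge\kappa_{\rm loc}$.

For the lower bounds, note that the clusters with $\kappa_\lambda>\kappa_{\rm loc}$ do not form a determining family. So some symmetric $H\ne0$ restricts to zero on all of them. Give their users $v=0$ under both $M=\zeta_MI/(2\sqrt d)$ and $M+H$.

On every other cluster, $A$-regularity at scale $(N_\lambda-1)m$ lets us apply Theorem 1 in $\mathbb R^{r_\lambda}$, with $W=\{0\}$ and a common value $D=CAm^{\kappa_{\rm loc}}$. Scale $H$ so that
$$\|H\|_F=\min\{\zeta_M/(4\sqrt d),\ D^{-CD}\}.$$
Both metrics are then admissible, and $\|B_\lambda^\top HB_\lambda\|_F\le\|H\|_F$. Lift the resulting populations to $\mathbb R^d$ by $B_\lambda$. Equation (3) now holds for every user, so $\mathcal E_m^{\rm loc}\ge\|H\|_F/2$.

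Applying Lemma C.3 to the finitely many clusters gives the stated rates. The two-point bound on $K$ is unchanged, apart from a constant factor $|\Lambda|$ in the number of users. ∎

### C.4 Proofs of Corollary 2 and Example 1

*Proof of Corollary 2.* Let $n=|\Lambda|$. Since the subspaces span $\mathbb R^d$, we have $rn\ge d$. A proper nonzero $W\in\mathcal W$ that contains exactly $t$ of the subspaces has dimension $rt$. Its ratio in Definition 3 is
$$\frac{(n-t)N_0}{d-rt}\ge\frac{nN_0}{d}.$$
So the minimum is attained at $W=\{0\}$, and $\kappa=(N-1)/d$. The formula for $\kappa_{\rm loc}$ is immediate. Counting dimensions gives $n\ge\frac{d(d+1)}{r(r+1)}$, and so $\kappa/\kappa_{\rm loc}\ge nr/d\ge\frac{d+1}{r+1}$. ∎

*Proof of Example 1.* Write $q_i$ and $q_{ij}$ for the values of $b^\top Mb$ on the lines. Then $M_{ii}=q_i$ and $M_{ij}=q_{ij}-(q_i+q_j)/2$. So expected error $\eta$ on every line gives expected Frobenius error at most $2d^2\eta$.

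Let $\xi=1/2$, and ask the queries $(b/2,0)$ and $(b,b/2)$. For every user, the answers $(-1,+1)$ and $(+1,-1)$ have probabilities that are bounded away from zero and have ratio $\exp(b^\top Mb/2)$. The empirical frequencies therefore give a uniformly consistent estimate of $b^\top Mb$. After clipping to $[0,\zeta_M]$, its risk tends to zero.

Let $\xi=1/\sqrt2$. For nonzero $a\in\mathbb Z^2$,
$$|a_1\xi+a_2|\cdot|a_1\xi-a_2|=|a_1^2/2-a_2^2|\ge\tfrac12 .$$
So each line has $\operatorname{gap}_{\{0\}}(L)\ge1/(4L)$ for all $L\ge1$. By Lemma C.2, each line is $A$-regular at every scale, with exponent $2$ and an absolute constant $A$. The upper bound follows from (9) in dimension one.

For the lower bound, take $M=\zeta_MI/(2\sqrt d)$ and $H=\eta I/\sqrt d$, where $\eta=\min\{\zeta_M/2,D^{-CD}\}$ and $D=8m^2$. Theorem 1 applies on every line, with a constant $C$ that depends only on $\zeta_v$. Hence $\mathcal E_m^{\rm loc}\ge\eta/2$. ∎
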